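# Worst-Case and Smoothed Analysis of ε-Scaling for Nonlinear Resource Allocation with Smooth Costs and Bounded Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Auction algorithms for the nonlinear Resource Allocation Problem (RAP) rely on ε-scaling, whose efficiency depends on how far ε-optimal prices can lie from optimal prices. The known bound is O(Γε), where Γ depends on path and cycle gains and can be exponential in the number of nodes n. We ask what the true distance is when degrees, supplies and gains are bounded and the costs are smooth with bounded curvature, all bounds being measured by one parameter K. For fixed, sufficiently large K, we show that the worst-case distance in log prices, in units of ε, has order $\min\{1/\epsilon,\sqrt{\ln(1+n^2\epsilon)/\epsilon}\}$. We then perturb the log gains by independent Gaussians of standard deviation $\sigma\le 1/(7\sqrt{\ln n})$. With high probability the distance falls to $K^{O(1)}\sigma^{-18}\ln^6 n$, for all $\epsilon\le1$ at once and with no further condition on the graph. For fixed K and inverse polylogarithmic σ, forward and reverse auction therefore makes only polylogarithmically many price changes per source in each phase, and a variant solves RAP to high accuracy in a nearly linear number of real operations.**

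## I. INTRODUCTION

In the nonlinear Resource Allocation Problem (RAP), divisible resources are shared among tasks. Each resource has its own effectiveness, or gain, at each task, and a task's cost is a convex function of the total effort it receives. The model comes from search theory and the allocation of effort [2], [3].

Bangla and Castañón [1] solve RAP by forward and reverse auctions. Their algorithm keeps complementary slackness up to a tolerance ε, which it reduces in phases. The work in a phase is governed by the number of steps of size ε that a price must travel. In ordinary networks with $n$ nodes this number is $O(n)$ [4], [5]. With gains, the bound in [1], which builds on Tseng and Bertsekas [6], is $O(\Gamma)$. The constant Γ involves the gain of every simple path and the factor $1/(1-\gamma)$ for every cycle of gain $\gamma<1$.

Randomness does not make Γ small. Take a chain of 4-cycles joined at sinks, with independent $N(0,\sigma^2)$ log gains. Choosing the better route through each cycle gives a path of gain $\exp(\Omega(\sigma n))$ with high probability. Yet the running times reported in [1] for random search problems grow roughly in proportion to the size of the network. How far do the prices really have to travel?

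In this paper we answer this question for *K-regular* instances, whose degrees, data and cost derivatives are bounded in terms of $K$. We replace Γ by a proximity constant $\Lambda(\epsilon)$ and prove three results.

1. The worst-case order of $\Lambda(\epsilon)$, for fixed large $K$, is $\min\{1/\epsilon,\sqrt{\ln(1+n^2\epsilon)/\epsilon}\}$. Cycle gains play no role.
2. After Gaussian perturbation of the log gains with $\sigma\le1/(7\sqrt{\ln n})$, with high probability $\Lambda(\epsilon)\le K^{O(1)}\sigma^{-18}\ln^6n$ for all $\epsilon\le1$.
3. These upper bounds carry over to the price changes of the algorithm in [1]. A variant needs only $K^{O(1)}\log n$ amortized operations per price change.

An auction can use its tolerance in a way that depends on the perturbation. The second result therefore has to cover every approximately optimal state, including the infeasible states inside a phase. This is the main difficulty.

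Smoothed analysis [9] has given polynomial bounds for successive shortest paths [10] and for cycle canceling [11]. Sensitivity of exact optima has been studied for flows with strongly convex arc costs [12] and for random matchings [13]. We know of no earlier polylogarithmic bound on price changes under ε-scaling in a smoothed model. General convex generalized flows can be solved in polynomial time [7], and the fastest method we know [8] takes $\tilde O(n^{3/2})$ time on sparse graphs. Our variant takes $\tilde O(n)$ operations on the narrower class of perturbed regular instances with $K$ and $1/\sigma$ polylogarithmic.

Section II defines the model and Λ. Section III treats the worst case. Section IV describes the optimal allocation under random gains, and Section V derives the smoothed bound. Section VI applies the bounds to auctions, and Section VII concludes.

## II. PROBLEM FORMULATION

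Let $(\mathcal W,\mathcal T,\mathcal E)$ be a bipartite graph with $n\ge2$ nodes. We write $i$ for a source, $j$ for a sink and $e=(i,j)$ for an arc. Given supplies $s_i$ and gains $c_e$, RAP is

$$\min_{x\ge0}\ \sum_j f_j(z_j)\quad\text{subject to}\quad \sum_j x_{ij}=s_i,\qquad z_j=\sum_i c_{ij}x_{ij}.\tag{1}$$

Let $K\ge2$. An instance with nominal gains $\bar c_e$ is *K-regular* if:

- every degree is between 1 and $K$, and all $s_i,\bar c_e\in[1/K,K]$;
- each $f_j$ is $C^2$ on $[0,\infty)$ with $f_j'<0<f_j''$;
- $-f_j'$ and $f_j''$ lie in $[1/K,K]$ on $[0,Z_j]$, where $Z_j=1+2\sum_i\bar c_{ij}s_i$.

The search costs $v_j\exp(-z_j)$ qualify when the degrees are bounded and the data, including $v_j$, are bounded above and away from zero. All instances below are $K$-regular unless stated otherwise.

Put $\ell_e=\ln c_e$ and $\bar\ell_e=\ln\bar c_e$. Let Ω be the set of gains with $|\ell_e-\bar\ell_e|\le1/2$ for all $e$.

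Strict convexity makes the optimal demand $z^*$ unique. Define the prices $p_j^*=-f_j'(z_j^*)$ and $\mu_i^*=\max_jc_{ij}p_j^*$, and let $y_j^*,y_i^*$ be their logarithms. Fix an optimal flow $x^*$ and set

$$r_e=y_i^*-y_j^*-\ell_e\ge0,\qquad a_e=c_ex_e^*,\qquad M_i=s_i\mu_i^*,\qquad w_j=\frac{(p_j^*)^2}{f_j''(z_j^*)}.$$

Complementary slackness, $a_er_e=0$, characterizes optimality.

Let $\kappa=4K^4$. For gains in Ω, feasible flows have $z_j\le Z_j-1$, and

$$c_e,\ p_j^*,\ \mu_i^*,\ M_i,\ w_j\in[1/\kappa,\kappa],\qquad KZ_j\le\kappa.$$

Let $\varphi_j$ equal $\ln(-f_j')$ on $[0,Z_j]$, extended to the real line with slope $-1$. Its slope lies in $[-K^2,-K^{-2}]$.

We measure tolerances multiplicatively, as in [16]. For $0<\epsilon\le1$, an *ε-pair* consists of a flow $x\ge0$, not necessarily feasible, and log prices $y$ whose slacks $\rho_e=y_i-y_j-\ell_e$ satisfy

$$\rho_e\ge-\epsilon\ \text{ for all }e,\qquad \rho_e\le\epsilon\ \text{ whenever }x_e>0.\tag{2}$$

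The *surplus* and *deficit* of a source are the positive and negative parts of $s_i-\sum_jx_{ij}$. A sink has surplus $(z_j-\varphi_j^{-1}(y_j-\epsilon))_+$ and deficit $(\varphi_j^{-1}(y_j+\epsilon)-z_j)_+$. Thus a sink has neither exactly when $|y_j-\varphi_j(z_j)|\le\epsilon$.

Let $t_+$ be the maximum of 0 and the values $y_v-y_v^*$ at nodes with surplus. Let $t_-$ be the maximum of 0 and the values $y_v^*-y_v$ at nodes with deficit. The *proximity constant* $\Lambda(\epsilon)$ is the least number such that every ε-pair satisfies

$$-t_--\Lambda(\epsilon)\epsilon\ \le\ y_v-y_v^*\ \le\ t_++\Lambda(\epsilon)\epsilon\qquad\text{for all nodes }v.\tag{3}$$

The terms $t_\pm$ make (3) applicable in the middle of a phase. Raising all optimal log prices by ε shows that $\Lambda(\epsilon)\ge1$.

## III. WORST-CASE PROXIMITY

Fix gains in Ω, an ε-pair and a sign $\chi=\pm1$. Put

$$\delta=\chi(y-y^*),\qquad \Delta=\chi(x-x^*),\qquad t=t_\chi.$$

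Both halves of (3) then read $\delta\le t+\Lambda\epsilon$. Orient $e$ from $i$ to $j$ if $\Delta_e>0$, and from $j$ to $i$ if $\Delta_e<0$.

*Lemma 1:*

(a) If $e$ is oriented from $v$ to $v'$, then $\delta_{v'}\ge\delta_v+r_e-\epsilon$.

(b) A sink with $\delta_j>t+\epsilon$ satisfies $\chi(z_j^*-z_j)\ge(\delta_j-\epsilon)/\kappa$, $z_j\le Z_j$ and $|y_j|\le1+\ln K$.

(c) A source with $\delta_i>t+2\epsilon$ satisfies $\sum_j\Delta_{ij}\ge0$ and $|y_i|\le\ln\kappa$. It has a neighbor with $\delta_j\ge\delta_i-\epsilon$.

Consequently $\Lambda(\epsilon)\le2\ln\kappa/\epsilon$.

*Proof:* We have $\rho_e=r_e+\chi(\delta_i-\delta_j)$. If $x_e>x_e^*$, then $\rho_e\le\epsilon$. If $x_e<x_e^*$, then $r_e=0$ and $\rho_e\ge-\epsilon$. Each case gives (a).

In (b), the definition of $t$ gives $\chi(\varphi_j(z_j)-\varphi_j(z_j^*))\ge\delta_j-\epsilon$, and the first claim follows. If $\chi=1$, this implies $z_j\le z_j^*$. If $\chi=-1$, each source sending flow to $j$ has $\delta_i\ge\delta_j-\epsilon>t$ and hence no deficit. In both cases $z_j\le Z_j$. Finally, $y_j$ lies between $y_j^*$ and $\varphi_j(z_j)+\chi\epsilon$.

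The first claim of (c) follows from the definition of $t$. Choose an arc at $i$ with $x_e>0$ if $\chi=1$, and with $x_e^*>0$ if $\chi=-1$. By (2), $\delta_j\ge\delta_i-\epsilon$, and $y_i$ lies between $y_i^*$ and $y_j+\ell_e+\chi\epsilon$. Now apply (b).

Thus $\delta_v>t+2\epsilon$ implies $\delta_v\le2\ln\kappa$, which gives the last claim. ∎

The next lemma says that a region of wrong prices needs many arcs on its boundary. We state it for an approximation $d$ of δ, as needed in Section V.

*Lemma 2:* Let $h\ge\epsilon$, $\delta\le d\le\delta+h-\epsilon$ and $\lambda\ge t+8\kappa^2h$. For $S=\{v:d_v>\lambda\}$, define:

- $J(\lambda)$, the number of sinks in $S$;
- $m(\lambda)$, the number of oriented arcs leaving $S$;
- $b(\lambda)$, the sum of $a_e$ over arcs with exactly one end in $S$ and $|d_i-d_j|>h$.

Both ends of an arc leaving $S$ have $d\in(\lambda-h,\lambda+h]$, and

$$(\lambda-t)J(\lambda)+b(\lambda)\le2\kappa^5m(\lambda).\tag{4}$$

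*Proof:* By Lemma 1(a), $d$ falls by at most $h$ along an oriented arc, which proves the first claim. Lemma 1(b) and (c) apply to all nodes with $d>\lambda-h$.

Value flow at the higher prices: let $P=\exp(y)$ if $\chi=1$, and $P=\exp(y^*)$ if $\chi=-1$. Summing the node balances over $S$ with weights $P$ gives

$$\sum_{j\in S}P_j\chi(z_j^*-z_j)\le\sum_{i,j\in S}\Delta_e(P_i-c_eP_j)+\sum_{i\in S,\,j\notin S}P_i\Delta_e-\sum_{i\notin S,\,j\in S}c_eP_j\Delta_e.$$

Consider the first sum on the right. If $\chi=-1$, its terms are nonpositive by complementary slackness. If $\chi=1$, each is at most $c_eP_j(2\epsilon x_e+\epsilon x_e^*)$ by (2). So the terms at sink $j$ total at most $3\epsilon\kappa P_j$. After moving them to the left, each sink in $S$ contributes at least

$$(\lambda-h-3\epsilon\kappa^2)/\kappa^2\ge(\lambda-t)/(2\kappa^2).$$

In the other two sums, arcs entering $S$ contribute negatively. An arc leaving $S$ contributes at most $\kappa^3$, because $c_e|\Delta_e|\le Z_j$.

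An arc contributing to $b(\lambda)$ has $r_e=0$ and $|\delta_i-\delta_j|>\epsilon$, with the larger value in $S$. Hence $x_e=0$, and the arc enters $S$ by Lemma 1(a). Its term is at most $-a_e/\kappa^2$. This proves (4). ∎

*Proposition 1:* For $0<\epsilon\le1$, let

$$g(n,\epsilon)=\min\Big\{1/\epsilon,\ \sqrt{\ln(1+n^2\epsilon)/\epsilon}\Big\}.$$

Every $K$-regular instance with gains in Ω has $\Lambda(\epsilon)=O(\kappa^3g(n,\epsilon))$. Conversely, there is an absolute constant $K_0$ such that, for all $n$ and ε, some $K_0$-regular instance with unit gains and at most $n$ nodes has $\Lambda(\epsilon)\ge g(n,\epsilon)/24$.

*Proof: Upper bound.* Take $d=\delta$ and $h=\epsilon$, and put $J_k=J(t+2k\epsilon)$. At $\lambda=t+(2k+1)\epsilon$ we have $m(\lambda)\le\kappa(J_k-J_{k+1})$. Thus (4) gives

$$J_k\ge(1+\epsilon k/\kappa^6)J_{k+1}\qquad(k\ge4\kappa^2).$$

Suppose $J_{3q}\ge1$ for an integer $q\ge4\kappa^2$. The integers $J_{2q},\dots,J_{3q}$ strictly decrease, so $J_{2q}\ge q$. Lemma 1 gives $\epsilon q/\kappa^6\le1$. With $Y=\epsilon q^2/\kappa^6$, we obtain

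$$n\ge J_q\ge q(1+\epsilon q/\kappa^6)^q\ge q\exp(Y/2).$$

Hence $n^2\epsilon\ge Y\exp Y\ge\exp Y-1$, so $q\le\kappa^3\sqrt{\ln(1+n^2\epsilon)/\epsilon}$.

For the first integer $q$ above both this bound and $4\kappa^2$, we therefore have $J_{3q}=0$. Lemma 1(c) then gives $\delta\le t+(6q+1)\epsilon$. The bound $O(\kappa^3/\epsilon)$ is in Lemma 1.

*Lower bound.* Let $q=\lfloor g/12\rfloor$. Since $\Lambda\ge1$, we may assume $q\ge1$. Put $\gamma_k=\exp(\epsilon(q^2-k^2)/2)$ and $n_k=\lceil\gamma_k\rceil$. Create sink layers $\mathcal T_k$ for $-q\le k\le q$ and source layers $\mathcal W_k$ for $-q<k\le q$, each with $n_k$ nodes.

Identify the nodes of each layer with equal subintervals of $[0,1]$. Match $\mathcal W_k$ to $\mathcal T_k$, and join it to $\mathcal T_{k-1}$ wherever intervals overlap. Consecutive sizes differ by a factor below 3, so degrees are at most 5.

Give every source supply 4, and let $x^*$ send it along the matching. With costs $f_j(z)=\exp(z_j^*-z)$, this flow is optimal and $y^*=0$. The instance is $K_0$-regular for an absolute $K_0$.

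Let $Q_k=\sum_{l=k}^q\epsilon l\,n_l$. For $1\le l\le q$,

$$\epsilon l\,n_l\le2\epsilon l\gamma_l\le4(\gamma_l-\gamma_{l+1}).$$

Together with the symmetry $Q_k=Q_{1-k}$, this gives $0\le Q_k\le4n_k$ and $Q_{-q}=Q_{q+1}=0$.

Let each source in $\mathcal W_k$ divert $Q_k/n_k$ to $\mathcal T_{k-1}$, in proportion to the overlaps. Each demand in $\mathcal T_k$ changes by $(Q_{k+1}-Q_k)/n_k=-\epsilon k$. Setting $y=\epsilon k$ on $\mathcal T_k\cup\mathcal W_k$ gives an ε-pair without surplus or deficit. Therefore $\Lambda\ge q\ge g/24$.

It remains to count nodes. Put $X=n^2\epsilon$. From $\ln(1+X)\le X/\sqrt{1+X}$ we get $q\le(n/12)(1+X)^{-1/4}$. The number of nodes is at most $10q\gamma_0\le10q(1+X)^{1/288}\le n$. ∎

Smoothness is what removes the cycle gains. Take two sources with unit supply and two sinks, with $c_{11}=c_{22}=1$ and $c_{12}=c_{21}=1-\eta$ for small η. Let each cost have slope $-2$ up to $1-\eta/2$ and slope $-1$ afterwards. All optimal prices are 1. The crossed allocation, with all prices equal to 2, violates complementary slackness by only $\epsilon=2\eta$. The price error is then of order $\Gamma\epsilon$.

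## IV. THE OPTIMAL FOREST UNDER RANDOM GAINS

In this section and the next, the $\ell_e$ are independent Gaussians with means $\bar\ell_e$ and standard deviation $0<\sigma\le1/(7\sqrt{\ln n})$. Let ψ be their joint density. A union bound gives $\Pr(\Omega^c)\le n^{-4}$.

Almost surely no cycle has unit gain, so $x^*$ is unique and its support $F$ is a forest. We count isolated sinks as trees. In each tree, independently choose a root among its sinks, with probability proportional to $w_j$. Let $R$ be the set of roots. In this section we drop the stars.

As in the matrix-forest theorem [18], rooting turns a determinant into a product of local factors.

*Lemma 3:* For each rooted forest $(F,R)$, the variables $a\in(0,\infty)^F$ and $r\in(0,\infty)^{\mathcal E\setminus F}$ have, jointly with $(F,R)$, the density

$$\pi_{F,R}(a,r)=\psi(\ell)\,\frac{\prod_{(i,j)\in F}p_j}{\prod_iM_i\ \prod_{j\notin R}w_j}.\tag{5}$$

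Here $a=0$ off $F$, $r=0$ on $F$, and

$$z_j=\sum_ia_{ij},\quad p_j=-f_j'(z_j),\quad M_i=\sum_jp_ja_{ij},\quad \ell_e=\ln\frac{M_i}{s_ip_j}-r_e.\tag{6}$$

*Proof:* For the gains defined by (6), the flow $x_e=a_e/c_e$ is feasible and satisfies complementary slackness. Conversely, the gains determine $z$, the prices, $r$ and $F$, and a flow on a forest is determined by $s$ and $z$. So the $C^1$ maps $(a,r)\mapsto\ell$ are injective and have disjoint images. They omit only a null set: gains with a unit-gain cycle, and images of faces $r_e=0$.

The Jacobian factors over the trees of $F$. Fix a tree, write $u_e=p_j\,da_e$, and let $\alpha_v$ be the sum of $u_e$ over arcs at $v$. Differentiating (6) gives

$$dy_j=-\alpha_j/w_j,\qquad M_i\,dy_i=\alpha_i+\sum_jp_ja_{ij}\,dy_j,\qquad d\ell_e=dy_i-dy_j.$$

Add an auxiliary variable $u_0$ to α at one sink. The map $(u,u_0)\mapsto\alpha$ has determinant $\pm1$. The map $\alpha\mapsto dy$ is triangular, with determinant $\pm1/(\prod M_i\prod w_j)$. Also,

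$$u_0=\sum_j\alpha_j-\sum_i\alpha_i=-\sum_jw_j\,dy_j-\sum_ep_ja_e\,d\ell_e,$$

so $dy\mapsto(d\ell,u_0)$ has determinant $\pm\sum_jw_j$.

The tree therefore contributes $(\prod_ep_j)(\sum_jw_j)/(\prod M_i\prod w_j)$ to the Jacobian. Multiplying by the probability of the chosen root gives (5). ∎

We use (5) to show that long paths are likely to break. The proof spreads a deformation over a long segment and compares its two directions, an idea from Pfister's proof of the Mermin–Wagner theorem [14].

*Proposition 2:* There is an integer $H=O(\kappa^{10}\sigma^{-4}\ln n)$ such that, with probability at least $1-2n^{-3}$, every node has at most $H$ ancestors in $(F,R)$, counting itself.

*Proof:* Fix a sink $j_0$. Write its path to the root as $j_0,i_1,j_1,i_2,\dots$, and call the number of sources on it the *depth*. Let $U_q$ be the probability that the depth is at least $q$. Put $k_0=\lceil3\kappa^5/\sigma^2\rceil$, and fix $(F,R)$ with depth at least $q+2k_0$.

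*Deformation.* Let $\tau_k=(1-|k-q-k_0|/k_0)_+$. For a real parameter ζ and each $k$ with $\tau_k>0$, add $\zeta\tau_k/p_{j_k}$ to $a_{i_kj_k}$ and subtract it from $a_{i_{k+1}j_k}$. This preserves $z,p,w$ and $r$.

Fix the sum of each such pair of coordinates, and all other coordinates. On the resulting slice the direction of motion is constant, so the slice is partitioned into parallel segments.

Consider a segment that meets Ω, and place $\zeta=0$ at a point of Ω. Positivity at $j_{q+k_0}$ confines ζ to an interval of length at most κ. Only $2k_0$ of the $M_i$ vary, each with slope $\pm1/k_0$, and each stays within a factor 2 of its initial value. Thus at most $2k_0\kappa$ log gains vary, and they satisfy

$$|\ell_e-\bar\ell_e|\le2,\qquad |\ell_e''|=(\ell_e')^2\le4\kappa^2/k_0^2.$$

Since $-\ln M_i$ is convex in ζ, it follows that $(\ln\pi)''\ge-24\kappa^3/(k_0\sigma^2)$. Hence $\ln\pi$ exceeds its larger endpoint value by at most $3\kappa^5/(k_0\sigma^2)\le1$.

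For almost every segment, exactly one coordinate $a_e$ vanishes at each endpoint. Let $\partial_e$ be the set of such endpoints in the face $a_e=0$. Since $|da_e/d\zeta|\le\kappa$, Fubini's theorem gives

$$\Pr(F,R,\Omega)\le\mathrm e\,\kappa^2\sum_e\int_{\partial_e}\pi_{F,R}.$$

*Cutting.* At a point of $\partial_e$, delete $e$ from $F$ and give it any $r_e\in(0,\sigma^2)$. Make the last sink before $e$ on the path a new root. In the resulting forest $(F',R')$, the depth of $j_0$ lies in $[q,q+2k_0)$.

In (5), ψ falls by a factor of at most $\mathrm e^3$. The remaining factor loses one $p_j$ and gains one $w_j$, so it falls by at most $\kappa^2$. Therefore

$$\int_{\partial_e}\pi_{F,R}\le\mathrm e^3\kappa^2\sigma^{-2}\Pr(F',R').$$

Given $(F',R')$, the source of $e$ is adjacent to the root of $j_0$. This leaves at most $K^2\le\kappa$ choices for $(F,R,e)$. Summing, with $Q=\mathrm e^4\kappa^5/\sigma^2$,

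$$U_{q+2k_0}-n^{-4}\le Q\,(U_q-U_{q+2k_0}).$$

Iteration gives $U_{2k_0l}\le n^{-4}+\exp(-l/(Q+1))$. Take $l=\lceil4(Q+1)\ln n\rceil$ and $H=4k_0l$, and sum over the sinks. ∎

Small flows and small reduced costs are also unlikely to occur together.

*Lemma 4:* Let $B=6\kappa^6/\sigma^2$ and $u>0$. For $X\subseteq F$ and $X'\subseteq\mathcal E\setminus F$,

$$\Pr(\Omega,\ a_e\le u\ \forall e\in X\mid F,R)\le(Bu)^{|X|},$$

$$\Pr(\Omega,\ r_e\le u\ \forall e\in X'\mid F,R,a)\le(Bu)^{|X'|}.$$

*Proof:* Put $\eta=\sigma^2/\kappa^4$. We may assume $u\le\eta$. Starting in Ω, increase each $a_e$, $e\in X$, by at most η. The demands stay in $[0,Z_j]$.

Each arc of $X$ affects one sink, at most $K$ sources and at most κ gains. Every affected $\ln p_j$, $\ln M_i$ and $\ell_e$ changes by at most $2\kappa^2\eta$, and $w_j$ stays in $[1/\kappa,\kappa]$. So (5) falls by a factor of at most $(\mathrm e\kappa^2)^{|X|}$.

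The first event has at least $(\eta/2u)^{|X|}$ disjoint translates of this kind, using multiples of $u$. This proves the first bound. Translating the $r_e$ proves the second in the same way. ∎

## V. SMOOTHED PROXIMITY

Shallow trees alone do not bound Λ. On an expander they may be large, and nearly tight arcs may link them into long chains. We show that every long chain meets a node whose price is held in place by many sinks. Set

$$\nu=\lceil5\log_2n\rceil,\qquad D=2\nu H,\qquad u=\frac1{18\kappa H^2B},\qquad h_1=\frac1{60\kappa^3\nu HB}.$$

An arc of $F$ is *thick* if $a_e>u$, and *thin* otherwise. Let $T_v$ be the subtree reached from $v$ by descending along thick arcs. Call $v$ a *W-anchor* if $T_v$ contains at least $W$ sinks.

*Lemma 5:* With probability at least $1-4n^{-2}$, the gains lie in Ω, the conclusion of Proposition 2 holds, and the following is true for each $W\in\{1,2,4,\dots\}$ with $W\le2n$. Every simple path that avoids $W$-anchors and uses only arcs with $r_e\le h_1/W$ has fewer than $D$ arcs.

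*Proof:* We use a standard count: a vertex in a graph of maximum degree $k$ lies in at most $(\mathrm ek)^\nu$ connected sets of ν vertices. Fix $W$, and condition on $(F,R)$ satisfying Proposition 2.

*Forest arcs.* Call a node *heavy* if its full subtree contains at least $2W$ sinks. Let each heavy node that has a heavy child select one. This partitions the heavy nodes into descending chains.

Call a chain *good* if its arcs are thick and, for its last node $v$, the tree $T_v$ contains at least half the sinks of the full subtree of $v$. Every node on a good chain is an anchor.

The indicator that a chain is bad is at most the number of its thin arcs, plus twice the average number of thin arcs on the paths from $v$ to the sinks of its subtree. This is a nonnegative combination of thinness indicators, of total weight at most $3H$. Different chains involve disjoint sets of arcs. Expanding the product and using Lemma 4, the probability that Ω holds and ν given chains are bad is at most $(3HBu)^\nu$.

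Each chain is adjacent in $F$ to at most $\kappa H$ chains. So Ω and a connected set of ν bad chains occur together with probability at most $n(\mathrm e/6)^\nu\le n^{-4}$.

Suppose there is no such set. Call the components of $F$ left after deleting the anchors *blocks*. The heavy nodes of a block are connected and lie on bad chains, so there are at most $\nu H$ of them. A subtree whose top is not heavy has at most $4\kappa W$ nodes. Each block therefore has at most $5\kappa^2\nu HW$ nodes.

*Other arcs.* Condition also on $a$, which fixes the blocks. Consider the arcs outside $F$ with no anchor as an end, and call two of them adjacent if they touch a common block. Each has at most $10\kappa^3\nu HW$ neighbors. By Lemma 4, Ω and a connected set of ν such arcs with $r_e\le h_1/W$ occur together with probability at most $|\mathcal E|(\mathrm e/6)^\nu\le n^{-3}/4$.

If there is no such set, a path as in the statement has fewer than ν arcs outside $F$. Each of its forest segments has at most $2H-2$ arcs, so its length is below $D$. Summing the failure probabilities over $W$, and adding those of Ω and Proposition 2, completes the proof. ∎

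The main result now follows by a level-set iteration in the style of De Giorgi [15].

*Proposition 3:* Perturb the log gains of a $K$-regular instance by independent $N(0,\sigma^2)$ variables, where $0<\sigma\le1/(7\sqrt{\ln n})$. With probability at least $1-4n^{-2}$,

$$\sup_{0<\epsilon\le1}\Lambda(\epsilon)\le K^{O(1)}\sigma^{-18}\ln^6n.$$

*Proof:* Assume the event of Lemma 5. The rest of the argument is deterministic. Fix an ε-pair and a sign, with the notation of Section III, and put $h=D\epsilon$.

If $h>h_1$, Lemma 1 gives $\Lambda(\epsilon)\le2D\ln\kappa/h_1$, which is within the claimed bound. Otherwise, let $W$ be the largest power of two not exceeding $\min\{2n,h_1/h\}$. Either there are no $W$-anchors, or $hW>h_1/2$.

Let $d_v$ be the maximum of δ over $v$ and all nodes that reach $v$ by an oriented path without anchors. On such a simple path, an arc with $r_e>h_1/W\ge h$ raises δ by at least $(D-1)\epsilon$, by Lemma 1(a). By Lemma 5, each stretch without such arcs lowers δ by at most $(D-1)\epsilon$. Hence $\delta\le d\le\delta+h-\epsilon$.

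By construction, $d$ can decrease along an oriented arc only if one end is an anchor. For $\lambda\ge\lambda_0=t+8\kappa^2h$, Lemma 2 therefore gives

$$hJ(\lambda)+b(\lambda)\le2\kappa^6\,\#\{\text{anchors }v:|d_v-\lambda|\le h\}.\tag{7}$$

Let $N(\alpha)$ count the anchors with $d_v\ge\alpha$. Put $\omega=\min\{u,h_1/2\}$ and $G=Hh(1+8\kappa^6/\omega)$. For $\alpha\ge\lambda_0$, integrate (7) over $I=[\alpha+h,\alpha+h+G]$. The right side gives at most $4\kappa^6hN(\alpha)$.

To bound the left side, take an anchor $v$ with $d_v\ge\alpha+2h+G$, and let $j$ minimize $d$ over the sinks of $T_v$. For $\lambda\in I$ there are two cases.

- If $d_j>\lambda$, the sinks of $T_v$ contribute at least $hW\ge\omega$ to $hJ(\lambda)$.
- Otherwise a thick arc on the path from $v$ to $j$ crosses the cut. If the values of $d$ at its ends differ by more than $h$, it contributes at least ω to $b(\lambda)$.

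The path arcs with difference at most $h$ cross the cut only for a set of λ of measure at most $Hh$. Also, each sink or arc belongs to at most $H$ trees $T_v$. Consequently

$$\frac{(G-Hh)\,\omega}{H}\,N(\alpha+2h+G)\le4\kappa^6h\,N(\alpha),$$

that is, $N(\alpha+2h+G)\le N(\alpha)/2$.

It follows that $N(\lambda_1)=0$ for $\lambda_1=\lambda_0+\nu(2h+G)$. Then (7) gives $J(\lambda_1+h)=0$, and Lemma 1(c) gives $\delta\le\lambda_1+h+\epsilon$. Thus $\Lambda(\epsilon)=O(\kappa^6\nu HD/\omega)$.

Up to powers of $K$, the factors $\nu$, $H$, $D$ and $1/\omega$ are at most $\ln n$, $\sigma^{-4}\ln n$, $\sigma^{-4}\ln^2n$ and $\sigma^{-10}\ln^2n$. Their product gives the bound. ∎

## VI. ε-SCALING

### A. The auction of Bangla and Castañón

The algorithm of [1] divides ε by $\theta>1$ between phases and has a parameter $\beta\in(0,1/2)$. We use only the following properties from [1, Secs. III–V].

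1. Between iterations, flow is conserved at the sinks, $p_j=-f_j'(z_j)$ and $\mu_i\ge c_ep_j$. If $x_e>0$, then $\mu_i\le c_ep_j+\epsilon$.
2. A phase starts from the source prices of the previous phase's feasible solution.
3. Its forward part only lowers prices, and a source with deficit still has its starting price.
4. Its reverse part only raises prices, and no source has surplus during it.
5. Each change of a source price is at least $\beta\epsilon$.

*Proposition 4:* Let the gains lie in Ω, and consider a phase after the first with $\theta\epsilon\le\kappa^{-2}$. Put $\epsilon'=\kappa^2\epsilon$ and $L=\max\{\Lambda(\epsilon'),\Lambda(\theta\epsilon')\}$. Each source changes its price $O(\theta\kappa^3L/\beta)$ times in this phase.

*Proof:* The previous solution is feasible, so its prices satisfy $p_j\ge1/K$ and $\mu_i\ge1/(2K^2)$.

In the forward part, a sink with $z_j>Z_j$ receives flow from a source with deficit. Properties 1 and 3 then give $p_j\ge1/(8K^3)$. Other sinks have $p_j\ge1/K$, and the reverse part only raises prices. Hence $c_ep_j\ge\kappa^{-2}$ throughout. In log prices, every state is an $\epsilon'$-pair, and the previous solution is a $\theta\epsilon'$-pair without surplus or deficit.

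By (3), the sources start within $\theta L\epsilon'$ of $y^*$. In the forward part, a sink can have deficit only if $z_j>Z_j$, and then it receives flow from a source with deficit. So $t_-\le(\theta L+1)\epsilon'$. In the reverse part, only sinks with $z_j>Z_j$ can have surplus. These have $y_j<y_j^*$, so $t_+=0$.

Applying (3) to each monotone part bounds the total movement of $\ln\mu_i$ by $O(\theta L\epsilon')$. Every source carries flow in the previous solution and in the reverse part, so $\mu_i\le2K^2+1\le\kappa$ throughout. Each price change therefore moves $\ln\mu_i$ by at least $\beta\epsilon/\kappa$. ∎

One may start from zero flow with $\epsilon=\kappa^{-2}$. The first phase then has at most $\kappa^3/\beta$ price drops per source.

For fixed θ and β, the bound $O(\Gamma)$ of [1] thus becomes $K^{O(1)}g(n,\epsilon)$ on every $K$-regular instance, where $g(n,\epsilon)\le n$. Under the perturbation of Proposition 3, with high probability it becomes $K^{O(1)}\sigma^{-18}\ln^6n$ in all phases and for every order of bids.

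### B. A nearly linear implementation

To bound the flow operations as well, we use multiplicative price steps and the dynamic tree scheme of Goldberg and Tarjan [5].

Each arc $e$ gives a residual arc $i\to j$ of cost $\rho_e$. If $x_e>0$, it also gives $j\to i$ of cost $-\rho_e$. Condition (2) says that all residual costs are at least $-\epsilon$. A residual arc is *admissible* if its cost is negative.

**Multiplicative Auction**

*Initialization:* Set $\epsilon=1$ and $y_j=\varphi_j(0)$.

*Step 1 (Reset):* Set $x=0$ and $y_i=\max_j(y_j+\ell_{ij})$.

*Step 2 (Forward):* While some node has surplus, push at most that amount from it along an admissible path. If no admissible arc leaves the node, lower its log price by ε.

*Step 3 (Reverse):* While some node has deficit, pull at most that amount into it along an admissible path. If no admissible arc enters the node, raise its log price by ε.

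*Step 4 (Scale):* Halve ε and return to Step 1.

We count real arithmetic, comparisons, logarithms and evaluations of $\varphi_j^{\pm1}$ as unit operations.

*Proposition 5:* Under the assumptions of Proposition 3, the following holds with probability at least $1-4n^{-2}$. For every $\eta\in(0,1)$, Multiplicative Auction finds a feasible flow of cost within η of optimal in

$$K^{O(1)}\sigma^{-18}\,n\ln^7n\ \ln(n/\eta)$$

operations.

*Proof:* Assume the event of Lemma 5, and let $L=\max\{\ln K,\sup_\epsilon\Lambda(\epsilon)\}$.

*Price changes.* All operations preserve (2). Step 2 creates no deficit, so nodes with deficit keep their starting prices. Step 3 creates no surplus.

Suppose a phase starts with $\|y-y^*\|_\infty\le2L\epsilon$. This holds initially, and Step 1 preserves it. By (3), $y\ge y^*-3L\epsilon$ during Step 2, and $y\le y^*+L\epsilon$ during Step 3. Each node therefore changes its price at most $9L$ times. The phase ends without surplus or deficit, so $\|y-y^*\|_\infty\le L\epsilon$. This continues the induction.

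*Flow operations.* There are no admissible arcs after Step 1, and pushes create none. After a price drop no admissible arc enters the node, and after a rise none leaves it. So the admissible graph stays acyclic.

In Step 2, keep a forest of admissible arcs with all surplus at its roots, and take a root with surplus. If no admissible arc leaves it, lower its price and cut its incoming tree arcs. Otherwise link it along such an arc. Then repeatedly push the largest permitted amount to the new root, cutting emptied arcs, until the surplus is gone or the node is a root again. Step 3 is symmetric.

Every push except the last after a link empties an arc. Between two emptyings of an arc, one of its ends changes price. A phase therefore has $K^{O(1)}nL$ links, cuts and pushes.

Each takes $O(\log n)$ amortized time with dynamic trees [17], which also handle gains [16]. For a path segment, store its gain and its bottleneck capacity measured at its first node. Both combine in constant time under concatenation, and pushes are applied lazily.

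*Accuracy.* At the end of a phase, $x$ is feasible and $|z_j-z_j^*|\le K^2(\Lambda(\epsilon)+1)\epsilon$. By Proposition 1, the cost error is at most $K^{O(1)}n^2\epsilon$. Thus $O(\ln(nK/\eta))$ phases suffice, and Proposition 3 bounds $L$. ∎

## VII. CONCLUSIONS

For regular instances of RAP, the distance that ε-scaling must cover does not depend on path or cycle gains. Its worst-case order is $\min\{1/\epsilon,\sqrt{\ln(1+n^2\epsilon)/\epsilon}\}$ steps of size ε. Gaussian noise of inverse polylogarithmic size reduces it to polylogarithmic with high probability, even when Γ is exponential.

The lower bound concerns price distance, not the running time of every auction. The exponents in the smoothed bound are large and have not been optimized, so the bound does not predict running times at practical sizes. The experiments in [1] also use uniform gains and task values that can approach zero, which our assumptions exclude. Extending the result to those distributions and to unbounded degrees, and finding the true dependence on σ, remain open.

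## REFERENCES

[1] A. K. Bangla and D. A. Castañón, "Forward and reverse auction algorithms for nonlinear resource allocation," in *Proc. 52nd IEEE Conference on Decision and Control*, Florence, 2013.

[2] A. R. Washburn, "Finite method for a nonlinear allocation problem," *J. Optim. Theory Appl.*, vol. 85, pp. 705–726, 1995.

[3] H. Luss and S. K. Gupta, "Allocation of effort resources among competing activities," *Operations Research*, vol. 23, pp. 360–366, 1975.

[4] D. P. Bertsekas, *Network Optimization: Continuous and Discrete Models*. Athena Scientific, 1998.

[5] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.*, vol. 15, 1990.

[6] P. Tseng and D. P. Bertsekas, "An ε-relaxation method for separable convex cost generalized network flow problems," *Math. Programming*, vol. 88, pp. 85–104, 2000.

[7] L. A. Végh, "Concave generalized flows with applications to market equilibria," *Math. Oper. Res.*, vol. 39, 2014.

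[8] S. Jiang, L. Li, A. Sidford, and C. Zhang, "Two-sparse finite-sum optimization," arXiv:2612.06765, 2026.

[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, vol. 51, 2004.

[10] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner, "Smoothed analysis of the successive shortest path algorithm," arXiv:1501.05493, 2015.

[11] K. Cornelissen and B. Manthey, "Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm," arXiv:1504.08251, 2015.

[12] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246, 2015.

[13] W.-K. Lam and A. Sen, "Correlation decay for maximum weight matchings on sparse graphs," arXiv:2511.18861, 2025.

[14] C.-E. Pfister, "On the symmetry of the Gibbs states in two dimensional lattice systems," *Comm. Math. Phys.*, vol. 79, 1981.

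[15] E. De Giorgi, "Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari," *Mem. Accad. Sci. Torino*, vol. 3, 1957.

[16] A. V. Goldberg, S. A. Plotkin, and É. Tardos, "Combinatorial algorithms for the generalized circulation problem," *Math. Oper. Res.*, vol. 16, 1991.

[17] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. System Sci.*, vol. 26, 1983.

[18] P. Chebotarev and E. Shamis, "The matrix-forest theorem and measuring relations in small social groups," *Automation and Remote Control*, vol. 58, 1997.
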